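# Which Orders of Play Can Fictitious Play Explain?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two players follow continuous-time fictitious play and are never indifferent at the same instant. An observer records the strategy pairs they use, in order, but does not see the payoffs, the prior or the switching times. We ask which finite records are possible. If the second player has two strategies, they are described by two elementary conditions. If he has three, or any fixed larger number, and the first player may have arbitrarily many, the question is complete for the existential theory of the reals, and so NP-hard. The same holds for zero-sum games when both strategy sets may be arbitrarily large. Some records of length $\ell$ are produced by games with integer payoffs, but only if a payoff has at least $2^{c\ell^{1/3}}$ digits, where $c>0$ is a constant.

Keywords: Fictitious Play, Symbolic Dynamics, Complexity, Bounded Rationality.

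## 1. INTRODUCTION

A model of bounded rationality has empirical content to the extent that it rules out some behaviour. Payoffs and beliefs are seldom observed, and the clock by which players revise their beliefs need not be the observer's. What remains visible is the order in which strategies are used.

In fictitious play (Brown, 1951), each player replies optimally to the average of his opponent's past play. Gottinger, in *Game Dynamics and Bounded Rationality*, attaches to a continuous-time solution the string of best-reply pairs through which it passes, and works out these strings for $2\times2$ games. We call such a string an itinerary, and we reverse the construction. *Given a finite string, is there a game of which it is an itinerary?*

The earlier work known to us fixes the game or gives necessary conditions. Shapley (1964) exhibited a cyclic itinerary that does not converge. Rosenmüller (1971), Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026) analyse a given cycle in a given game. Monderer and Sela (1997) showed that every switch improves the payoff against the opponent's current strategy, and Berger (2007) added a second improvement principle. Closest to our question, Ostrovski and van Strien (2011) classified the diagrams of possible single switches for non-degenerate $3\times3$ zero-sum games with a unique, interior equilibrium. They note that a diagram does not settle which of its paths are followed.

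We treat whole strings, for two players in continuous time and for solutions along which the players are never indifferent simultaneously. The answer involves the class $\exists\mathbb R$ of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. This class contains NP, and is known in game theory from equilibrium problems with three players (Schaefer and Štefankovič, 2017).

Section 2 defines the problem. In Section 3 we describe all itineraries of games with two columns (Theorem 3.1). Section 4 prepares some plane geometry. The main result, Theorem 5.1, says that the problem is $\exists\mathbb R$-complete for any fixed number of columns from three on, with the number of rows unrestricted. In Section 6 we prove the same for zero-sum games with unrestricted numbers of rows and columns (Theorem 6.2), and deduce the lower bound on integer payoffs. Section 7 concludes.

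## 2. THE SYMBOLIC DYNAMICS OF FICTITIOUS PLAY

A *game* is a pair $(A,B)$ of real $n_1\times n_2$ matrices. Player 1 chooses a row and player 2 a column. The game is *zero-sum* if $B=-A$. Continuous fictitious play is

$$dx/dt=(\Gamma(x)-x)/t,\qquad t\ge t_0>0,$$

where $x=(x^{(1)},x^{(2)})$ is a pair of mixed strategies and $\Gamma(x)$ is the pair of best replies. The initial value $x(t_0)$ is the *prior*.

Put $p=tx^{(1)}$ and $q=tx^{(2)}$. The entries of $u=Aq$ and $v=B^{\mathsf T}p$ are the *scores* of the rows and columns. While the pair $(i,j)$ is played,

$$\dot p=e_i,\qquad \dot q=e_j,\qquad \dot u=Ae_j,\qquad \dot v=B^{\mathsf T}e_i. \tag{2.1}$$

**Definition.** A *word* is a finite sequence of pairs $(i,j)$ in which consecutive pairs differ in exactly one entry.

**Definition.** A word is an *itinerary* of $(A,B)$ if, for some $t_0$, some prior and some positive durations, the following holds when its pairs are played in turn according to (2.1). At every instant of the closed time interval, except those at which he himself switches, each player's current strategy has strictly the largest score.

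These are the finite strings read along Gottinger's weak solutions that avoid the set $D_{22}$ of simultaneous indifference and meet the indifference sets finitely often. Any block of consecutive pairs in an itinerary is again an itinerary.

**Definition.** The *realization problem* asks, given $n_1,n_2$ in unary and a word $w$, whether $w$ is an itinerary of some $n_1\times n_2$ game.

This problem and its zero-sum version belong to $\exists\mathbb R$. Scores are affine in time between switches, so it suffices to compare them at the ends and the midpoint of each such interval. There they are bilinear in the payoffs on one side and $p(t_0)$, $q(t_0)$ and the durations on the other. If either group of unknowns is given, only a linear program remains.

Part (1) of the next lemma is the improvement principle of Monderer and Sela (1997).

**Lemma 2.1.** Suppose that column $j$ is being played.

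(1) If player 1 switches from $\alpha$ to $\beta$, then $A_{\beta j}>A_{\alpha j}$.

(2) If he uses $\alpha,\gamma,\beta$ in succession, then $A_{\beta j}>A_{\alpha j}$, and $u_\alpha=u_\beta$ at an instant when $\gamma$ is strictly optimal.

*Proof.* In (1), the affine function $u_\beta-u_\alpha$ passes from negative to positive values. In (2), $u_\gamma-u_\alpha$ increases and vanishes when the run of $\gamma$ begins, while $u_\gamma-u_\beta$ decreases and vanishes when it ends. So $u_\beta-u_\alpha$ is negative at the beginning of that run and positive at its end. ∎

*Remark.* Suppose that only two strategies tie at each switch. By (1) and its analogue for player 2, each crossing is transversal. By induction on the switches, a finite itinerary then survives small changes of the payoffs and the prior. All solutions constructed below have this property.

An itinerary also carries cardinal information. For distinct rows $a,b,c$ put

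$$T^+=(a,1)(b,1)(c,1)(c,2)(a,2),\qquad T^-=(a,1)(c,1)(c,2)(b,2)(a,2).$$

Let $P_i=(A_{i1},A_{i2})$.

**Lemma 2.2.** If an itinerary contains $T^+$, then $P_b$ lies strictly below the line $P_aP_c$. If it contains $T^-$, then $P_b$ lies strictly above that line.

*Proof.* By Lemma 2.1, $P_a\ne P_c$, and $u_a=u_c$ at one instant under column 1 and at a later instant under column 2. Between these instants the two columns are played for times $s_1,s_2>0$, and each $u_i$ grows by $\langle s,P_i\rangle$. Hence $\langle s,P_a\rangle=\langle s,P_c\rangle$.

For $T^+$, the difference $u_b-u_a$ is positive at the first instant and non-positive at the second. Thus $\langle s,P_b\rangle<\langle s,P_a\rangle$. For $T^-$ the roles of the two instants are exchanged. ∎

**Example.** The word $T^+T^-$ obeys the improvement principle for both players in a suitable $3\times2$ game. By Lemma 2.2 it is not an itinerary of any game.

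## 3. GAMES WITH TWO COLUMNS

Let $n_2=2$. Cut a word $w$ into its maximal blocks $S_0,\dots,S_m$ with constant column, and let $d_k$ be the number of row switches in $S_k$.

**Theorem 3.1.** Let $n_1\ge2$. Then $w$ is an itinerary of some $n_1\times2$ game if and only if:

(1) the rows occurring in $w$ can be labelled by distinct integers so that each row switch raises the label by one under column 2 and lowers it by one under column 1;

(2) $d_k\ge1$ and $d_k\ge d_{k+1}$ for $1\le k\le m-1$.

The labels are forced up to a common shift, so both conditions can be tested in polynomial time. The inward spiralling expressed by (2) goes back to Berger (2005). We include a direct proof.

*Proof. Necessity.* Put $y=q_2/t$. The rows in $w$ are strictly optimal on disjoint intervals of values of $y$, and $y$ moves up under column 2 and down under column 1. Labelling the intervals in order gives (1).

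Let $1\le k\le m-1$, and suppose by symmetry that $S_k$ uses column 2. The difference $v_2-v_1$ vanishes at both ends of this block and is positive inside. It is therefore not affine, so $d_k\ge1$.

During $S_k$, $q_1$ is a positive constant and $r=q_2/q_1$ increases from $r_0$ to $r_1$. Let $c(r)=B_{i2}-B_{i1}$, where $i$ is the row optimal at $r$. Then

$$C(r)=\int_{r_0}^r c=(v_2-v_1)/q_1$$

is positive on $(r_0,r_1)$ and zero at both ends.

During $S_{k+1}$, $q_2$ is a positive constant, $r$ stays positive, and $dt=-q_2r^{-2}dr$. If $r$ returned to $r_0$, we would have at that instant

$$v_2-v_1=q_2\int_{r_0}^{r_1}c(r)r^{-2}\,dr=2q_2\int_{r_0}^{r_1}C(r)r^{-3}\,dr>0.$$

This contradicts the optimality of column 1. So $r$ stays above $r_0$, and $d_{k+1}\le d_k$.

*Sufficiency.* We may assume $m\ge2$. Indeed, a word with $m\le1$ satisfying (1) is a block of a word that runs back and forth several times over all its labels. If it has only one label, we first add an unused row.

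In matching pennies, $|u_1-u_2|+|v_1-v_2|$ is constant along a solution. Away from equilibrium, $y$ therefore turns at points that lie alternately on the two sides of $1/2$, at strictly decreasing distances from it. Take consecutive turning points $y_0,\dots,y_{m+1}$ such that the leg from $y_k$ to $y_{k+1}$ uses the column of $S_k$.

Let $\lambda_k$ be the first label in $S_k$. By (2), $y_k<y_l$ implies $\lambda_k\le\lambda_l$ for $1\le k,l\le m$, and $\lambda_{m-1}\ne\lambda_m$. We can thus cut $[0,1]$ into intervals, one for each label in increasing order, with $y_k$ interior to interval $\lambda_k$ for $1\le k\le m$.

Place the cuts separating $\lambda_{m-1}$ from $\lambda_m$ between $y_m$ and $y_{m+1}$, with one of them at $1/2$. Place the cuts for any labels beyond $\lambda_2$ between $y_2$ and $y_0$. The first leg now meets every interval, and the last leg meets all those from $\lambda_m$ to $\lambda_{m-1}$.

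Let the rows of $A$ be the affine pieces of a convex function with exactly these break points. Give each row the payoffs for player 2 of the matching pennies row that is optimal on its side of $1/2$, and give each side the corresponding total prior weight. Unused rows are strictly dominated and have weight zero. Then $y(t)$ and $v(t)$ are the same as in matching pennies, and the itinerary contains $w$. ∎

## 4. POINT CONFIGURATIONS

The *orientation* of three points $(\xi_i,\eta_i)$ is the sign of the determinant with rows $(1,\xi_i,\eta_i)$. We use the following theorem of Mnëv (1988) and Shor (1991), for which Matoušek (2014) gives an exposition.

*Given a sign $+$ or $-$ for each triple from a finite ordered set, it is $\exists\mathbb R$-complete to decide whether some points of the plane have these orientations.*

**Definition.** A *table* $\chi$ assigns a sign to each triple $1\le a<b<c\le n$, where $n\ge3$. It is *realizable* if some points $(\xi_a,\eta_a)$ with $\xi_1<\dots<\xi_n$ have these orientations.

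Thus $\chi(a,b,c)=+$ means that point $b$ lies below the chord from $a$ to $c$. Translating the points, or adding a multiple of $\xi$ to $\eta$, preserves a realization. The next lemma is a standard projective normalization.

**Lemma 4.1.** Realizability of tables is $\exists\mathbb R$-hard.

*Proof.* Given signs as in the cited theorem, extend them antisymmetrically. Look for an element $0$, and a numbering $1,\dots,n$ of the others, such that $(0,a,b)$ is positive whenever $a<b$. This takes polynomial time. In any configuration a vertex of the convex hull will serve, so if the search fails we output a fixed unrealizable table. Otherwise we output the signs on $1,\dots,n$.

A realization of this table extends to the original signs by adding the point $(0,R)$ with $R$ large.

Conversely, take points with the original signs and put point $0$ at the origin. The others lie in an open half-plane, so after a rotation they are $(s_a,t_a)$ with $s_a>0$. The points $(t_a/s_a,\,1/s_a)$ have increasing abscissas and the same orientations. ∎

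We next rewrite a table so that no two triples share a point. Replacing a point by nearby copies is a familiar device in this subject (Shor, 1991).

For each triple $a<b<c$ and each sign $e$, form a *trio* of three new *tokens*, with *indices* $a,b,c$. Each token $z$ receives the following data.

- Its *side* $\sigma(z)$ is $\chi(a,b,c)$ for the middle token and $-\chi(a,b,c)$ for the outer ones.
- Its *shift* is $d(z)=e\,\sigma(z)$.
- If its index is $i$, its *first and second ranks* are $(2i,\,2i-1)$ when $d(z)=+$, and $(2i-1,\,2i)$ when $d(z)=-$.

Every rank from $1$ to $2n$ occurs in both positions.

**Definition.** A *placement* assigns a point $(x_z,y_z)$ to each token so that:

(1) either a larger first rank always gives a strictly larger $x_z$, or it always gives a strictly smaller one; and likewise for the second rank and $y_z$;

(2) each trio has a function $F(x,y)=\lambda x-\mu y+\nu$, with $\lambda,\mu>0$, whose sign at each of its tokens is $\sigma(z)$.

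**Lemma 4.2.** A table is realizable if and only if it has a placement. In that case there is one in which both coordinates increase with rank, the $x_z$ are distinct, and the $y_z$ are distinct.

*Proof.* Take a realization with $\eta$ increasing. Each chord has positive slope, and moving it halfway towards the middle point gives $F$. Place a token of index $a$ at $(\xi_a,\eta_a)+d(z)\delta_z(1,-1)$, with small distinct $\delta_z>0$.

Conversely, take a placement. If one coordinate increased with rank and the other decreased, $F$ would be monotone along a trio, whereas its signs alternate. So both have the same direction $\theta=\pm1$. Multiply all points and all constants $\nu$ by $\theta$. Both coordinates now increase with rank, and $F$ has sign $\theta\sigma(z)$ at $z$.

Choose $\xi_a$ strictly between the $x_z$ of first ranks $2a-1$ and $2a$. Choose $\eta_a$ in the same way from the second ranks. Then $\xi_1<\dots<\xi_n$, and for a token of index $a$,

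$$\operatorname{sgn}\big(F(x_z,y_z)-F(\xi_a,\eta_a)\big)=d(z).$$

For each triple use the trio with $e=-\theta$. There $d(z)=-\theta\sigma(z)$, so $F$ keeps the sign $\theta\sigma(z)$ when $z$ is replaced by the chosen point of its index. Since $F$ decreases in $y$, point $b$ lies below the chord if $\theta\chi(a,b,c)=+$, and above it otherwise. Hence the points $(\xi_a,\theta\eta_a)$ realize $\chi$. ∎

## 5. GAMES WITH THREE COLUMNS

**Theorem 5.1.** From a table $\chi$ one can compute in polynomial time a number $n_1$, and a word $w$ on $n_1$ rows and three columns, such that:

(1) if $\chi$ is realizable, some $n_1\times3$ game has a closed orbit along which $w$ is repeated for ever;

(2) if $\chi$ is not realizable, $ww$ is not an itinerary of any two-player game, of whatever size.

Consequently the realization problem is $\exists\mathbb R$-complete for every fixed $n_2\ge3$.

We use the coordinates $X=q_1/q_3$ and $Y=q_2/q_3$. Up to the positive factor $q_3$, the score of a row is an arbitrary affine function of $(X,Y)$. Column 1 moves this point east, column 2 moves it north, and column 3 moves it straight towards the origin. Every path in the open quadrant made of such moves is obtained from suitable durations.

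Each token will make one circuit with two northward legs, whose abscissas represent $x_z$ and $y_z$.

*Proof. Step 1. The word.* Number the trios $1,\dots,K$ and put

$$m=2n-1,\qquad H=2(4m+K+4),\qquad h_k=3H+2m+1+k.$$

For integers $1\le c\le4$ and $H\le h\le4H$, let $[c,h]$ be the unit square centred at $(c,h)$. The *circuit* of a token in trio $k$ is

$$(4,4H)\to(1,H)\to(1,h_k)\to(4,h_k)\to(4,4H). \tag{5.1}$$

Its four legs use columns $3,2,1,2$. Each square has one row of its own, except for three kinds of special squares.

- **Tags** are $[3,3H]$, $[1,3H]$, $[4,h_K+2m+2]$ and all the $[2,h_k]$. A tag has a separate row for each token whose circuit crosses it.
- **Gates** are $[1,3H+2r]$ on the left and $[4,h_K+2r]$ on the right, for $1\le r\le m$. A gate has a low row and a high row. In left gate $r$, a token uses the high row if its first rank exceeds $r$, and the low row otherwise. Right gates use the second rank.
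- **Junctions** are $[1,h_k]$ on the left and $[4,h_k]$ on the right. A junction has an entry row and an exit row, and every circuit through it uses both, in that order. A token $z$ of trio $k$ also changes column there. If $\sigma(z)=+$, the row switch precedes the column switch on the left and follows it on the right. If $\sigma(z)=-$, both orders are reversed.

The centres of the special squares have heights between $3H$ and $7H/2-1$. The first leg lies on $Y=HX$, so the only special square it meets is $[3,3H]$. Since $H$ is even, it meets no corner of a square.

Each leg crosses exactly one tag. Every circuit crosses every gate, and the squares just above and below a gate are ordinary.

Let $w$ list the row and column pairs along the circuits of all tokens, one circuit after another. It is computable in polynomial time, and $ww$ is also a word.

*Step 2. An itinerary gives a placement.* Suppose that $ww$ is an itinerary of some game. Only three columns are played, so the row scores are affine functions of $(q_1,q_2,q_3)$.

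For one passage around a circuit, let $x$ and $y$ be the values of $q_1$ on the two northward legs. Let $Z$ be the value of $q_3$, which is constant after the first leg.

Consider left gate $r$, with rows $\alpha$ below it and $\beta$ above it. By Lemma 2.1(2), the equation $u_\alpha=u_\beta$ determines $q_2$ as an affine function of $(q_1,q_3)$. On each passage, this equation holds at an instant when the token's gate row is strictly optimal. Substitute for $q_2$ in $u_{\rm high}-u_{\rm low}$. We obtain a fixed affine function of $(x,Z)$ that is positive for tokens of first rank above $r$ and negative for the others. The right gates give such functions of $(y,Z)$ for the second rank.

Now let $f$ and $g$ be the exit score minus the entry score at the left and right junctions of trio $k$. Both sides $\sigma=\pm$ occur in the trio, so each of these row switches occurs under column 1 and under column 2. By Lemma 2.1(1), $f$ and $g$ have positive coefficients of $q_1$ and $q_2$. Scale them so that the coefficients of $q_2$ are 1.

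For a token $z$ of this trio, $f$ has sign $\sigma(z)$ at the start of the eastward leg, and $g$ has sign $-\sigma(z)$ at its end. The values of $q_2$ at these two instants agree. Subtracting gives

$$\operatorname{sgn}(\lambda x-\mu y+\nu+\nu'Z)=\sigma(z),$$

where $\lambda,\mu>0$ and all four coefficients depend only on $k$.

Since $q_3$ never decreases, we can choose $Z^*$ between the values of $Z$ in the first copy of $w$ and those in the second. Each token gives two triples $(x,y,Z)$. Let $(x_z,y_z,Z^*)$ be the convex combination of them with last coordinate $Z^*$. All the strict affine inequalities above remain true, so condition (2) of a placement holds.

Moreover, for each $r$ a threshold separates the $x_z$ of first rank at most $r$ from the rest. Comparing a token of rank $1$ with one of rank $2n$ shows that the direction is the same for all $r$. The same holds for the $y_z$. We have a placement, and Lemma 4.2 proves assertion (2).

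*Step 3. Payoffs for player 1.* Suppose $\chi$ is realizable. Take the special placement of Lemma 4.2, with $F=\lambda_kx-y+\nu_k$ for trio $k$. Multiply all $x_z,y_z,\nu_k$ by a small positive factor, and put

$$f_k=\lambda_k(X-1)+\nu_k+Y-h_k,\qquad g_k=X-4+Y-h_k.$$

Move the northward legs of token $z$ to $X=1+x_z$ and $X=4+y_z$. For every $Y$,

$$f_k(1+x_z,Y)-g_k(4+y_z,Y)=F(x_z,y_z).$$

So there is an open interval of heights near $h_k$ at which these values of $f_k$ and $g_k$ have signs $\sigma(z)$ and $-\sigma(z)$. Put the eastward leg at such a height, taking distinct heights for distinct tokens. Give the first legs distinct slopes near $H$. Joining consecutive legs where their lines meet, cyclically, gives a closed path near the circuits (5.1).

To a row of square $[c,h]$ assign the affine function

$$2cX+2hY-c^2-h^2+\varepsilon\,\pi(X,Y),$$

where $\pi$ is as follows.

| Row | $\pi$ |
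|---|---|
| ordinary, low or entry row | $0$ |
| high row of a gate | $X-b$, where $b$ separates the abscissas of the low and high tokens |
| exit row of the left or right junction $k$ | $f_k$ or $g_k$, respectively |
| tag row for a leg $X=b$ | $2bX-b^2$ |
| tag row for a leg $Y=b$ | $2bY-b^2$ |
| tag row for a leg $Y=bX$ | $2bY-b^2X$ |

Within each square, maximizing $\pi$ along the path selects the rows prescribed by $w$. For junctions, note that $f_k$ or $g_k$ increases along the path, from a negative value on entry to a positive one on exit, and has the required sign at the turn.

When $\varepsilon=0$, the optimal rows at a point are those of the square containing it. The path crosses the sides of squares transversally and away from corners. At each crossing, each of the two squares has a unique row maximizing $\pi$. For small $\varepsilon>0$ there is therefore exactly one switch near each crossing, and player 1's best replies follow $w$.

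The path fixes $q(t)$ over one period $[t_0,\Lambda t_0]$, where $t=q_1+q_2+q_3$. Since it is closed, $q(\Lambda t_0)=\Lambda q(t_0)$, with $\Lambda>1$.

*Step 4. Payoffs for player 2.* Let the row of $B$ be $e_1$ at left junctions, $e_2$ at right junctions and at $[1,H]$, and $e_3$ at $[4,4H]$. Let it be zero for all other rows except tag rows.

Consider a leg using column $j$ and followed by column $j'$. Before its tag it meets only $B$-rows $e_j$ or $0$, beginning with $e_j$. After its tag it meets only $B$-rows $e_{j'}$ or $0$, ending with $e_{j'}$.

At each time $t$ of a switch from $j$ to $j'$, including the two ends of the period, prescribe

$$v(t)=t(e_j+e_{j'}).$$

Integrate (2.1) forwards from the start of a leg to its tag, and backwards from the end of the leg to its tag. On both parts, column $j$ is strictly optimal except at the ends of the leg. The tag row is used nowhere else in the period, so we can choose its $B$-row to join the two parts. By convexity, $j$ is strictly optimal along the joining segment as well.

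It remains to supply a prior. Let $\Delta p$ be the vector of times for which the rows are played in one period, and put $p(t_0)=\Delta p/(\Lambda-1)$. Its entries are non-negative and sum to $t_0$, and

$$B^{\mathsf T}p(t_0)=\frac{v(\Lambda t_0)-v(t_0)}{\Lambda-1}=v(t_0).$$

So the prescribed scores are the true ones. Also $p(\Lambda t_0)=\Lambda p(t_0)$, so the beliefs return to the prior. This proves assertion (1).

For $n_2>3$, add strictly dominated columns of prior weight zero. Lemma 4.1 now gives hardness, and membership in $\exists\mathbb R$ was shown in Section 2. ∎

## 6. ZERO-SUM GAMES

The preceding proof chooses $B$ independently of $A$, so zero-sum games need another construction. We test each triple of a table by Lemma 2.2 and join the tests together.

**Definition.** A *free itinerary* is defined like an itinerary, except that the initial scores are arbitrary vectors.

A free itinerary remains one when strategies are added to the game, since these can be given very low initial scores.

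Extra strategies that reset scores are used by Abernethy, Lazarsfeld and Wibisono (2026) to slow down discrete fictitious play. We need a reset that joins any two solutions by a pattern independent of the payoffs.

**Lemma 6.1.** Let $W$ and $W'$ be free itineraries of a zero-sum game, with $W$ ending in $(i,j)$ and $W'$ beginning with $(i',j')$. One can add rows $r,r'$ and columns $s,s'$ so that

$$W\,(r,j)(r,s)(r',s)(r',s')(i',s')\,W'$$

is a free itinerary of the enlarged zero-sum game.

*Proof.* Let $W$ end at time $0$, play the five new pairs for one unit of time each, and let $W'$ begin at time $5$. Let $N$ exceed the durations of $W$ and $W'$.

First treat all old strategies of a player as a single strategy $o$. With rows $o,r,r'$ and columns $o,s,s'$, consider

$$C=\begin{pmatrix}0&0&2\\2&-1&-N\\0&2&-1\end{pmatrix}.$$

The *deficit* of a strategy is the score of the strategy in use minus its own score. With suitable initial scores, (2.1) gives the following deficits, which are affine between the listed times.

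| time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| row $o$ | 0 | 2 | 1 | 3 | 0 | 0 |
| row $r$ | 0 | 0 | 0 | 3 | $N+2$ | $2N+4$ |
| row $r'$ | 1 | 3 | 0 | 0 | 0 | 3 |
| column $o$ | 0 | 0 | 3 | 1 | 2 | 0 |
| column $s$ | 3 | 0 | 0 | 0 | 3 | 1 |
| column $s'$ | $2N+4$ | $N+2$ | 3 | 0 | 0 | 0 |

Under $(o,o)$, the deficit of $r$ falls at rate 2, that of $s'$ rises at rate 2, and the others are constant. So on $[-N,5+N]$ each deficit is positive outside the closed intervals on which its strategy is used.

Now let $(u,v)$ be the final scores for $W$ and $(\tilde u,\tilde v)$ the initial scores for $W'$. Shift each of these four vectors so that its maximum is zero. Put

$$f=\tfrac12(\tilde u-u-Ae_j),\qquad g=\tfrac12(\tilde v-v+A^{\mathsf T}e_{i'}).$$

Let $R$ equal $A$ on the old strategies, $f$ on the old rows of column $s$, $-g$ on the old columns of row $r'$, and zero elsewhere. The new payoff matrix is $MC+R$, where row and column $o$ of $C$ are repeated for all old strategies.

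Along the prescribed play, every score is $M$ times its score under $C$ plus a score under $R$ that does not depend on $M$. Choose the initial $R$-scores of the old strategies to follow the solution for $W$, arriving at $(u,v)$. The old rows then have $R$-scores $\tilde u$ throughout $[3,5]$. The old columns have $R$-scores $v$ throughout $[0,2]$ and $\tilde v$ at time 5. Hence, whenever an old strategy is prescribed, it is the leader among the old strategies, strictly so except at the switches within $W$ and $W'$.

The $R$-scores of $r$ and $s'$ are constant, that of $r'$ is constant on $[1,5]$, and that of $s$ is constant on $[0,4]$. Choose all four constants to be zero. At each of the six switches, the two strategies concerned then both have $R$-score zero.

The deficits under $C$ grow linearly away from these switches and are otherwise positive for strategies not in use. The $R$-scores are Lipschitz. For large $M$, the prescribed strategies are therefore optimal in the required sense. ∎

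**Theorem 6.2.** From a table $\chi$ one can compute in polynomial time numbers $n_1,n_2$ and a word $w$ such that:

(1) if $\chi$ is realizable, $w$ is an itinerary of an $n_1\times n_2$ zero-sum game;

(2) if $w$ is an itinerary of any two-player game, the points $(A_{a1},A_{a2})$, $1\le a\le n$, realize $\chi$.

Consequently the realization problem for zero-sum games is $\exists\mathbb R$-complete.

*Proof.* Begin with $(1,1)(2,1)\cdots(n,1)$. For each triple $a<b<c$, append $T^{\chi(a,b,c)}$ by means of the five pairs of Lemma 6.1, using new strategies each time. Call the result $w$. Let $n_1,n_2$ allow one further row and one further column. Assertion (2) follows from Lemmas 2.1 and 2.2.

For (1), take a realization with $\xi$ increasing, $\eta$ decreasing and $\xi_a>\eta_a$ for all $a$. Consider the $n\times2$ zero-sum game with rows $P_a=(\xi_a,\eta_a)$. The first block of $w$ is a free itinerary of it, since the slopes $\xi_a$ increase and column 2 can start with a very low score.

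For a triple $a<b<c$, put $s_1=\eta_a-\eta_c$ and $s_2=\xi_c-\xi_a$. Play column 1 on $[-1,s_1]$ and column 2 on $[s_1,s_1+s_2+1]$. Arrange that $u_a=u_c$ at time $0$, and hence also at time $s_1+s_2$.

Both coordinates of $P_b$ lie strictly between those of $P_a$ and $P_c$. So in each of the two runs, $u_b-\max(u_a,u_c)$ has its unique maximum at the instant when $u_a=u_c$. The second maximum exceeds the first by $\langle s,P_b-P_a\rangle$, which has sign $-\chi(a,b,c)$.

Choose the initial score of $b$ so that the higher maximum is slightly positive, and give the remaining rows very low scores. Player 1 then follows $T^{\chi(a,b,c)}$. The difference $v_2-v_1$ always increases, at rate $\xi_i-\eta_i$, and we make it vanish at time $s_1$. So this block is a free itinerary too.

By repeated use of Lemma 6.1, $w$ is a free itinerary of a zero-sum game, with initial scores $(u,v)$, say. As in Wang (2025), a dummy strategy can supply these scores. Add a row $0$ and a column $0$ with

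$$A_{i0}=u_i+D,\qquad A_{0j}=-v_j-D,\qquad A_{00}=0.$$

For large $D$ both are strictly dominated. The pure prior $(0,0)$ at $t_0=1$ gives the other strategies the required scores, up to a common constant. This proves (1), and Lemma 4.1 gives the last assertion. ∎

**Corollary 6.3.** There are a constant $c>0$ and words of arbitrarily large length $\ell$ with the following property. Each is an itinerary of a zero-sum game with integer payoffs, but every two-player game with integer payoffs and this itinerary has a payoff of at least $2^{c\ell^{1/3}}$ digits.

*Proof.* Goodman, Pollack and Sturmfels (1989) proved that, for some $c'>0$ and all large $n$, there are $n+1$ points in general position such that any integer points with the same orientations have a coordinate of absolute value at least $2^{2^{c'n}}$.

Apply Lemma 4.1 and Theorem 6.2 to these orientations. The resulting word has length of order $n^3$. By the remark in Section 2, it is an itinerary of a rational zero-sum game, and hence of an integer one.

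Suppose a game with this itinerary has integer payoffs bounded in absolute value by $Q$. By Theorem 6.2(2), the points $(A_{a1},A_{a2})$, together with $(0,2Q^2+1)$, have the original orientations. So $2Q^2+1\ge2^{2^{c'n}}$. ∎

## 7. CONCLUSIONS

With two columns, the finite itineraries of continuous fictitious play have a complete description: they are pieces of the matching pennies spiral, seen through a finer partition. With three columns and arbitrarily many rows, they can encode systems of real polynomial inequalities. Unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$, no extension of the improvement principles that can be checked in polynomial time will characterize them. By Theorem 5.1, it is also $\exists\mathbb R$-hard to decide whether a proposed cycle belongs to a closed orbit of some game.

Our arguments do not cover zero-sum games with a bounded number of columns, games of identical interests, or the discrete process, in which a step can jump over a best-reply region. We leave the realization problem open in these cases.

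## References

Abernethy, J., J. Lazarsfeld and A. Wibisono, "Arbitrarily Slow Polynomial Convergence of Fictitious Play", arXiv:2610.08768, 2026.

Berger, U., "Fictitious Play in 2×n Games", *Journal of Economic Theory* 120, 2005, 139-154.

Berger, U., "Two More Classes of Games with the Continuous-Time Fictitious Play Property", *Games and Economic Behavior* 60, 2007, 247-261.

Biggar, O. and C. Papadimitriou, "Computing Stable Limit Cycles of Learning in Games", arXiv:2602.11315, 2026.

Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation* (T.C. Koopmans, ed.), Wiley, New York, 1951.

Goodman, J.E., R. Pollack and B. Sturmfels, "Coordinate Representation of Order Types Requires Exponential Storage", *Proc. 21st ACM Symposium on Theory of Computing*, 1989, 405-410.

Gottinger, H.W., "Game Dynamics and Bounded Rationality".

Krishna, V. and T. Sjöström, "On the Convergence of Fictitious Play", *Mathematics of Operations Research* 23, 1998, 479-511.

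Matoušek, J., "Intersection Graphs of Segments and ∃ℝ", arXiv:1406.2636, 2014.

Mnëv, N.E., "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties", in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, Springer, 1988, 527-543.

Monderer, D. and A. Sela, "Fictitious Play and No-Cycling Conditions", working paper, 1997.

Ostrovski, G. and S. van Strien, "Piecewise Linear Hamiltonian Flows Associated to Zero-Sum Games: Transition Combinatorics and Questions on Ergodicity", *Regular and Chaotic Dynamics* 16, 2011; arXiv:1011.2018.

Rosenmüller, J., "Über Periodizitätseigenschaften spieltheoretischer Lernprozesse", *Z. Wahrsch. verw. Gebiete* 17, 1971, 259-308.

Schaefer, M. and D. Štefankovič, "Fixed Points, Nash Equilibria, and the Existential Theory of the Reals", *Theory of Computing Systems* 60, 2017, 172-193.

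Shapley, L.S., "Some Topics in Two-Person Games", in *Advances in Game Theory*, Princeton University Press, Princeton, 1964.

Shor, P.W., "Stretchability of Pseudolines is NP-Hard", in *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, American Mathematical Society, 1991, 531-554.

Wang, Y., "Tie-breaking Agnostic Lower Bound for Fictitious Play", arXiv:2507.09902, 2025.
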